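# A short proof of the Gamboa–Loubes rate for estimating a multifractal function

Claude

*Autonomous unpublished manuscript*

Gamboa and Loubes showed that the posterior mode recovers a lacunary wavelet series from its noisy coefficients with quadratic risk $O(\log n/n)$. We derive this theorem from the triangle inequality and Parseval's identity. The resulting bound is non-asymptotic, uses only second moments of the noise, and does not restrict the intensity parameter. We also show that their companion theorem for Gaussian amplitudes fails as stated, and we prove a corrected version by the same method.

*Keywords:* Bayesian statistics; constrained least squares; lacunary wavelet series; multifractal functions

## 1. Introduction

Wavelet expansions describe well those functions whose regularity changes from point to point. In particular, random series with few non-zero coefficients at each scale have multifractal sample paths (Jaffard 2000; Aubry and Jaffard 2002). Their laws are therefore natural priors for denoising irregular signals.

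Gamboa and Loubes (2005) studied this problem in the following form. The unknown function on $[0,1]$ and the observations are

$$
f^*=\sum_{j\ge 0}\sum_{k=0}^{2^j-1}w^*_{jk}\psi_{jk},\qquad d_{jk}=w^*_{jk}+\epsilon_{jk},
$$

where the $\epsilon_{jk}$ are independent $\mathcal N(0,\sigma^2/n)$ variables, independent of $f^*$. Their main result, Theorem 3.2, states that the suitably truncated posterior mode has risk $O(\log n/n)$. Its proof treats the location of the non-zero coefficients as a classification problem. Two kinds of misclassification are bounded separately, using rank comparisons, densities of Gaussian extremes and tail integrals.

We show that the classification step can be omitted. At each level, the posterior mode is the admissible vector nearest to the data. The true vector is also admissible, so the error is at most twice the norm of the noise. Summing over the levels proves the theorem.

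The ingredients are known. Gamboa and Loubes identify the posterior mode as a constrained least-squares estimator in their equation (3.1), but use this only to compute it. The factor-two inequality for nearest points is folklore; for sparse vectors it is the pruning lemma of Needell and Tropp (2009). Our contribution is to observe that it suffices here. The rule that keeps a prescribed number of largest observations is the scan selector of Butucea *et al.* (2023), whose finer results on Hamming risk we do not need. Later work on multifractal signals concerns inference on the parameters of the prior (Gamboa and Loubes 2007; Loubes and Paindaveine 2011) and minimax rates (Gloter and Hoffmann 2010). We know of no earlier simplification of the proof.

Section 2 recalls the two models, and Section 3 states the risk bounds. Section 4 comments on the rate. The proofs, which use no result from the papers above, are in the Appendix.

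## 2. Multifractal wavelet models

We keep the normalization of Gamboa and Loubes. Thus $\psi_{jk}$ is the periodization of $\psi(2^j\cdot-k)$, and the functions $2^{j/2}\psi_{jk}$ are orthonormal in $L^2([0,1])$. Write $w_j=(w_{jk})_{0\le k<2^j}$ for the coefficients at level $j$, and $\|\cdot\|$ for the Euclidean norm. Parseval's identity reads

$$
\Big\|\sum_{j,k}w_{jk}\psi_{jk}\Big\|_2^2=\sum_j2^{-j}\|w_j\|^2. \tag{2.1}
$$

Fix an intensity parameter $\alpha_0>0$ and a lacunarity parameter $\eta_0\in(0,1)$, and set

$$
a_j=2^{-\alpha_0j},\qquad p_j=\lfloor2^{\eta_0j}\rfloor,\qquad s=1+2\alpha_0-\eta_0>0.
$$

For a set $A$ of indices, $\mathbf 1_A$ is its indicator vector. Products and absolute values of vectors are taken coordinatewise.

### 2.1. Bernoulli constrained model

Independently for each $j$, a set $S_j\subset\{0,\dots,2^j-1\}$ with $p_j$ elements is drawn uniformly, and

$$
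w_j^*=a_j\mathbf 1_{S_j}.
$$

### 2.2. Gaussian extension

With the same sets $S_j$, the coefficients are now

$$
w_j^*=a_j\mathbf 1_{S_j}+z_j.
$$

The vector $z_j$ vanishes outside $S_j$. Given the sets, the variables $z_{jk}$, $k\in S_j$, are independent with law $\mathcal N(0,\Delta_j^2)$, where $\Delta_j>0$. We suppose that $\sum_j2^{-j}p_j\Delta_j^2<\infty$, which says exactly that $\mathrm E\|f^*\|_2^2<\infty$.

## 3. Bayesian estimation

The parameters of the prior are known. All the estimators have the form

$$
\hat f_n=\sum_{j=0}^{j_1}\sum_{k=0}^{2^j-1}\hat w_{jk}\psi_{jk}.
$$

The cut-off level of interest is $j_1=j_1(n)$ with

$$
2^{j_1}\asymp\Big(\frac{n}{\log (n^\beta)}\Big)^{1/s},\qquad n\ge2, \tag{3.1}
$$

where $\beta>0$ is fixed and $\asymp$ means that the ratio of the two sides stays between positive constants. In all rankings, ties are resolved in favour of the smaller index.

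### 3.1. Bernoulli constrained model

Let $\hat S_j$ be the set of indices of the $p_j$ largest coordinates of $d_j$. The posterior mode, which is the estimator of Gamboa and Loubes, is

$$
\hat w_j=a_j\mathbf 1_{\hat S_j}.
$$

**Theorem 3.1.** *For every $n\ge1$, every $j_1\ge0$ and every realization $f^*$ of the Bernoulli constrained model,*

$$
\mathrm E\|\hat f_n-f^*\|_2^2\le\frac{4\sigma^2(j_1+1)}{n}+\frac{2^{-sj_1}}{2^s-1}. \tag{3.2}
$$

*In particular, under (3.1) there is a constant $c_1$, independent of $f^*$ and $n$, such that*

$$
\mathrm E\|\hat f_n-f^*\|_2^2\le c_1\frac{\log n}{n}. \tag{3.3}
$$

The expectation is over the noise. Since the bounds are uniform in $f^*$, they also hold after averaging over the prior. This gives Theorem 3.2 of Gamboa and Loubes (2005), without its assumptions $\alpha_0<1/2$ and $\beta>8$. The only property of the noise used in the proof is $\mathrm E\epsilon_{jk}^2\le\sigma^2/n$.

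**Remark 3.1.** The original statement writes $O(\cdot)$ in (3.1), which has to mean exact order. Indeed, $p_j\ge2^{\eta_0j}/2$, so the omitted level $j_1+1$ alone contributes at least $2^{-s(j_1+1)}/2$ to the loss. Hence (3.3) forces the lower bound on $2^{j_1}$ in (3.1).

**Remark 3.2.** Gamboa and Loubes also display the estimator in a slightly different form, $\hat w_{jk}=a_j1\{|d_{jk}|\ge t_j\}$, with $t_j$ the $p_j$th largest coordinate of $d_j$. A standard union bound gives (3.3) for this variant too. If $\max_k|\epsilon_{jk}|<a_j/2$, then $d_{jk}>a_j/2$ on $S_j$ and $|d_{jk}|<a_j/2$ elsewhere, so both forms return $w_j^*$. Otherwise, level $j$ contributes at most $a_j^2\le1$ to the loss. For Gaussian noise and either form, it follows that

$$
\mathrm E\|\hat f_n-f^*\|_2^2\le2^{j_1+2}\exp\Big(-\frac{n2^{-2\alpha_0j_1}}{8\sigma^2}\Big)+\frac{2^{-sj_1}}{2^s-1}. \tag{3.4}
$$

Under (3.1) we have $n2^{-2\alpha_0j_1}\ge cn^{(1-\eta_0)/s}$ for some $c>0$, so the first term decays faster than any power of $n$.

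### 3.2. Gaussian model

In this model one selects a set $T_j$ of $p_j$ indices and shrinks the selected observations towards $a_j$:

$$
\hat w_j=(1-\lambda_j)\,a_j\mathbf 1_{T_j}+\lambda_j\,d_j\mathbf 1_{T_j},\qquad\lambda_j=\frac{\Delta_j^2}{\Delta_j^2+\sigma^2/n}. \tag{3.5}
$$

Expectations are now over both the signal and the noise. Theorem 3.3 of Gamboa and Loubes (2005) asserts the rate $\log n/n$ for $T_j=\hat S_j$. However, the true coefficients can now be negative, and a ranking by signed value misses them.

**Proposition 3.2.** *If $T_j=\hat S_j$ in (3.5), then $\liminf_{n\to\infty}\mathrm E\|\hat f_n-f^*\|_2^2>0$ for every sequence $j_1(n)$.*

Ranking by absolute value removes this obstruction.

**Theorem 3.3.** *Let $T_j$ in (3.5) be the set of indices of the $p_j$ largest coordinates of $|d_j|$, and put*

$$
B(j_1)=\sum_{j>j_1}2^{-j}p_j(a_j^2+\Delta_j^2).
$$

*For every $n\ge1$ and $j_1\ge0$,*

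$$
B(j_1)\le\mathrm E\|\hat f_n-f^*\|_2^2\le B(j_1)+\frac{13\sigma^2(j_1+1)}{n}. \tag{3.6}
$$

*Under (3.1), the risk is therefore $O(\log n/n)$ if and only if $B(j_1)=O(\log n/n)$. This holds whenever $\Delta_j=O(a_j)$.*

**Remark 3.3.** The original proof works with $\alpha_0<1/2$ and $\Delta_j^2=O(2^{-j})$, which together imply $\Delta_j=O(a_j)$. The weaker condition $\sum_j2^{-j}\Delta_j^2<\infty$, given in the original description of the model, is not sufficient. For $\Delta_j\equiv1$ and the cut-off (3.1), $B(j_1)$ has the larger order $(\log n/n)^{(1-\eta_0)/s}$.

## 4. Concluding remarks: the origin of the rate

The proof shows where the rate comes from. Level $j$ carries $2^j$ noise variables of variance $\sigma^2/n$ and has weight $2^{-j}$ in (2.1). Each of the $O(\log n)$ retained levels thus costs $O(1/n)$. This depends on the normalization of Gamboa and Loubes. In the continuous model $dY=f^*dt+\sigma n^{-1/2}dW$, the same coefficients would have variance $2^j\sigma^2/n$, so the rates are not comparable with minimax rates for that model.

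The cut-off (3.1) is called asymptotically optimal in the original paper, but it does not minimize the order of the risk. By Remark 3.1, it gives a risk of order at least $\log n/n$. In the Bernoulli model, (3.4) shows that $2^{j_1}\asymp n^\gamma$ with $1/s<\gamma<1/(2\alpha_0)$ gives the smaller risk $O(n^{-\gamma s})$.

The logarithm can also be removed in Theorem 3.3. Apply inequality (A.1) below to the coordinates in $U_j=S_j\cup T_j$ only, outside which the error vanishes. This replaces $\epsilon_j$ by $\epsilon_j\mathbf 1_{U_j}$, and the Cauchy–Schwarz inequality gives

$$
\mathrm E\|\epsilon_j\mathbf 1_{U_j}\|^2\le\Big(2p_j\sum_k\mathrm E\epsilon_{jk}^4\Big)^{1/2}=(6p_j2^j)^{1/2}\,\frac{\sigma^2}{n}.
$$

Together with (A.2), this bounds the cost of level $j$ by a constant times $2^{-(1-\eta_0)j/2}/n$, which is summable in $j$. The risk is therefore $O(1/n)$ when $\Delta_j=O(a_j)$ and $2^{j_1}\ge n^{1/s}$.

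## Appendix

### A.1. Technical lemma

**Lemma A.1.** *Let $y\in\mathbb R^N$ and $a>0$, and let $T$ be the set of indices of the $p$ largest coordinates of $y$. For every set $S$ of $p$ indices,*

$$
\|a\mathbf 1_T-a\mathbf 1_S\|\le2\|y-a\mathbf 1_S\|.
$$

### A.2. Proofs

**Proof of Lemma A.1.** For a set $A$ of $p$ indices,

$$
\|y-a\mathbf 1_A\|^2=\|y\|^2+pa^2-2a\sum_{k\in A}y_k,
$$

which is smallest for $A=T$. Thus $\|y-a\mathbf 1_T\|\le\|y-a\mathbf 1_S\|$, and the triangle inequality gives the claim. $\square$

**Proof of Theorem 3.1.** Lemma A.1 with $y=d_j$ and $S=S_j$ gives $\|\hat w_j-w_j^*\|\le2\|\epsilon_j\|$. We also have $\mathrm E\|\epsilon_j\|^2\le2^j\sigma^2/n$ and $2^{-j}\|w_j^*\|^2=2^{-j}p_ja_j^2\le2^{-sj}$. By (2.1),

$$
\mathrm E\|\hat f_n-f^*\|_2^2=\sum_{j\le j_1}2^{-j}\,\mathrm E\|\hat w_j-w_j^*\|^2+\sum_{j>j_1}2^{-j}\|w_j^*\|^2\le\frac{4\sigma^2(j_1+1)}{n}+\sum_{j>j_1}2^{-sj}.
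$$

This is (3.2). Under (3.1), $j_1+1=O(\log n)$ and $2^{-sj_1}=O(\log n/n)$, whence (3.3). $\square$

**Proof of Proposition 3.2.** Level $1$ has two indices, and $p_1=1$. Let $k$ be the element of $S_1$ and $l$ the other index. On the event

$$
\{w^*_{1k}<-2,\ |\epsilon_{1k}|<1,\ |\epsilon_{1l}|<1\},
$$

we have $d_{1k}<-1<d_{1l}$, so $k\notin\hat S_1$. The coefficient of $\psi_{1k}$ in $\hat f_n$ is then zero, whatever $j_1$ is, and (2.1) gives $\|\hat f_n-f^*\|_2^2\ge2$. As $n\to\infty$, the probability of this event tends to $P(\mathcal N(a_1,\Delta_1^2)<-2)>0$. $\square$

**Proof of Theorem 3.3.** Fix a level $j$ and drop it from the subscripts. By (3.5),

$$
\hat w-w^*=(1-\lambda)(a\mathbf 1_T-a\mathbf 1_S-z)+\lambda(d\mathbf 1_T-w^*).
$$

For the first term, apply Lemma A.1 to $y=|d|$. Since $a\mathbf 1_S$ has non-negative coordinates,

$$
\|a\mathbf 1_T-a\mathbf 1_S\|\le2\big\||d|-a\mathbf 1_S\big\|\le2\|d-a\mathbf 1_S\|\le2\|z\|+2\|\epsilon\|.
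$$

For the second term, the choice of $T$ gives $\|d-d\mathbf 1_T\|\le\|d-d\mathbf 1_S\|$. The right-hand side is at most $\|\epsilon\|$, because $d=\epsilon$ outside $S$. Hence $\|d\mathbf 1_T-w^*\|\le2\|\epsilon\|$. Combining the two bounds,

$$
\|\hat w-w^*\|\le2\|\epsilon\|+3(1-\lambda)\|z\|. \tag{A.1}
$$

Put $\tau=\sigma/\sqrt n$. Then $(1-\lambda)\Delta=\tau^2\Delta/(\Delta^2+\tau^2)\le\tau/2$, so

$$
(1-\lambda)^2\,\mathrm E\|z\|^2\le p\tau^2/4. \tag{A.2}
$$

Squaring (A.1) and using $p\le2^j$, we obtain

$$
\mathrm E\|\hat w-w^*\|^2\le8\cdot2^j\tau^2+\tfrac92\,p\tau^2\le13\cdot2^j\tau^2.
$$

By (2.1), each level $j\le j_1$ contributes at most $13\sigma^2/n$ to the risk, while the levels $j>j_1$ contribute exactly $B(j_1)$. This proves (3.6). The last assertions follow because (3.1) gives $j_1+1=O(\log n)$ and $2^{-sj_1}=O(\log n/n)$, and $\Delta_j=O(a_j)$ gives $B(j_1)=O(2^{-sj_1})$. $\square$
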